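# The Low-Noise Limit of Index Assignment on the Hypercube for Gaussian and Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeling the codewords of a vector quantizer for a binary symmetric channel is a quadratic assignment problem (QAP) on the hypercube. We determine how much protection the best labeled codebook can give when the rate is fixed, the dimension is unrestricted and the bit error rate $q$ tends to zero. We treat Gaussian sources under squared error, with bounded spectrum lying above the distortion level, and uniform bits under Hamming distance.

Suppose that a quantizer attains the distortion-rate bound on a clean channel. We show that the noise then adds asymptotically at least $\kappa$ times as much distortion as in the best system designed for the noisy channel, whatever assignment and decoder are used. Here $\kappa=4$ for Gaussian sources, and $\kappa$ is an explicit number between 2 and 4 for bits. One sequence of labeled codebooks, obtained by a random construction, attains this factor without knowledge of $q$. We also find the whole first-order trade-off between the distortions on the clean and the noisy channel.

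Secondly, we bound the value of the QAP for every equiprobable quantizer of these sources that is within $\delta$ of the distortion-rate bound. The bound has order $\ln(1/\delta)$ per edge, and its leading constant is best possible.

**Keywords:** Quadratic Assignment Problem (QAP), Index Assignment, Hypercube, Vector Quantization, Lower Bound

## 1. INTRODUCTION

Let $B$ be the adjacency matrix of the hypercube $\{0,1\}^d$, let $n=2^d$, and let $\Pi$ be the set of $n\times n$ permutation matrices. The QAP associated with the hypercube is

$$\min_{X\in\Pi}\mathrm{Tr}\big(XAX^TB\big).\tag{1}$$

It arises when a source vector $S\in\Re^k$ is quantized to one of the codewords $c_1,\dots,c_n$, and the $d$-bit index of that codeword is sent over a binary symmetric channel (BSC). With $a_{ij}=\|c_i-c_j\|^2$, problem (1) asks for the labeling that makes a single bit error least harmful. The attraction of this method is that it spends no bits on error correction, so the quantizer loses nothing when the channel is clean.

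Most work on the problem concerns a given codebook. Local search methods were developed in [4, 23], and spectral bounds in [1, 9]. Mittelmann, Peng and Wu [14] derived integer programming models and linear relaxations from the geometry of the hypercube, and semidefinite bounds followed in [22]. Exact solutions are known for special codebooks such as the uniform scalar quantizer [2]. High-resolution asymptotics were studied in [7].

In this paper we ask what these methods can achieve at best. If a quantizer is optimal on a clean channel, how much protection can a labeling give it, and how does this compare with error correction?

We fix the rate $R=d/k$ and consider two kinds of sources.

- **Gaussian case.** $S\sim N(0,\Sigma_k)$, scaled so that $\det\Sigma_k=1$. The eigenvalues of $\Sigma_k$ lie in a fixed interval $[\Lambda_0,\Lambda_1]$, and $4^{-R}<\Lambda_0$. This covers the white source at every rate. It also covers the Gauss–Markov source $S_i=\rho S_{i-1}+Z_i$, with $S_0=0$ and $|\rho|<1$, at rates above $\log_2(1+|\rho|)$.
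- **Binary case.** $S$ is uniform on $\{0,1\}^k$ and $0<R<1$. Codewords lie in $\{0,1\}^k$, so squared distance is the Hamming distance used in [14].

Let $h$ be the binary entropy function in nats. Table 1 lists the distortion-rate bound $D$ and three related constants.

**TABLE 1.** Constants of the two sources

| | $D$ | $\lambda$ | $\beta$ | $\sigma$ |
|---|---|---|---|---|
| Gaussian | $4^{-R}$ | $1/(2D)$ | $1/(8D)$ | $1$ |
| Binary | $h(D)=(1-R)\ln2,\ D<\frac12$ | $\ln\frac{1-D}{D}$ | $-\ln\big(2\sqrt{D(1-D)}\big)$ | $1-2D$ |

We put

$$\kappa=\frac{\sigma\lambda}{\beta},\qquad \Gamma(q)=\frac R\lambda\,q\ln\frac1q .$$

By Shannon's separation theorem, the best system designed for a known bit error rate $q$ has distortion $D+(1+o(1))\Gamma(q)$ as $q\to0$.

Our first contribution is the corresponding law for index assignment. Among quantizers whose distortion on the clean channel tends to $D$, the least limiting distortion on the BSC is

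$$D+(\kappa+o(1))\,\Gamma(q)\qquad(q\to0).$$

For Gaussian sources $\kappa=4$, so the noise adds $8RDq\ln(1/q)$ to first order. For bits, $\kappa$ is about $3.76$, $3.48$ and $3.13$ at rates $\frac14$, $\frac12$ and $\frac34$. More generally, if a loss of $\theta\Gamma(q)$ is accepted on the clean channel, the factor becomes $\kappa-(\kappa-1)\min\{\theta,1\}$ (Theorem 5.3). The lower bound holds in every dimension, for every encoder and decoder. The matching codebooks come from a random construction with $k\to\infty$.

The second contribution concerns (1) itself. For an equiprobable quantizer with distortion at most $D+\delta$, the value of (1) is at least $(1-o(1))\,nd\,\beta^{-1}\ln(1/\delta)$ as $\delta\to0$. The constant $\beta^{-1}$ is sharp (Theorems 3.3 and 5.4).

The closest earlier results come from two directions. The first is the broadcasting of a source to two receivers. Outer bounds were obtained there by Reznic, Feder and Zamir [16] and extended in [8, 10]; see also [17]. They use an auxiliary noisy copy of the source. Our argument uses the edges of the hypercube instead, and to our knowledge the factor $\kappa$ is new.

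The second direction concerns sparse binary linear codes [3, 11]. Kudekar and Urbanke [11] proved that generators of weight $l$ force a gap of order at least $e^{-\lambda l}$. They also observed that a conjectured entropy condition would give a stronger bound, whose exponent is $\beta$. Theorem 3.3 establishes this exponent, for nonlinear codebooks as well. The chain rule step in Lemma 3.2 is the one they proposed, and Lemma 2.3 takes the place of their conjecture. Related logarithmic bounds for channel codes appear in [13].

Section 2 shows that every good quantizer is also a good channel code. In Section 3 we turn this into a lower bound for (1). Section 4 treats the full channel with an arbitrary decoder. The matching codebooks are constructed in Section 5, and Section 6 lists some open questions.

## 2. GOOD QUANTIZERS AS CHANNEL CODES

In this section we fix the notation. We then show that the index of a good quantizer can be almost recovered from a noisy copy of its codeword.

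We take $R$ rational and let $k$ range over the dimensions for which $d=Rk$ is an integer. An *encoder* is any random index $M\in\{0,1\}^d$ distributed jointly with $S$, so randomization is allowed. The channel flips each bit independently with probability $q$ and delivers $M^q$. A *system* consists of an encoder, a labeled codebook $c(\cdot)$ and a decoder $g(\cdot)$ for the noisy channel. Its distortions are

$$D_0=\frac1k\,\mathbb E\|S-c(M)\|^2,\qquad D_q=\frac1k\,\mathbb E\|S-g(M^q)\|^2 .$$

Classical index assignment is the case $g=c$. We call $\delta=D_0-D$ the *redundancy*.

We write $H$ for entropy or differential entropy, and $K(\cdot\|\cdot)$ for relative entropy. Numbers inside $K$ stand for Bernoulli laws. The constants $C$, the constants in $O(\cdot)$ and the meaning of "small" depend only on $\Lambda_0,\Lambda_1$ and on a compact interval of admissible rates containing $R$. From now on $o(\cdot)$ refers to $k\to\infty$.

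In the binary case $\sigma\lambda=\sum_{j\ge1}2\sigma^{2j}/(2j-1)$ and $\beta=\sum_{j\ge1}\sigma^{2j}/(2j)$, so $2<\kappa<4$.

We use three known inequalities.

- (Talagrand [20]) If $Q$ is Gaussian with covariance at most $\Lambda I$, then any $P$ can be coupled with $Q$ at mean squared distance at most $2\Lambda K(P\|Q)$.
- (Marton [12]) If $Q$ is a product law on $\{0,1\}^k$, then any $P$ can be coupled with $Q$ at mean Hamming distance at most $\sqrt{kK(P\|Q)/2}$.
- (Hypercontractivity [15]) Let $(y,y')$ consist of independent pairs of uniform bits, or of jointly Gaussian standard variables, each pair having correlation $\rho$. Then $\Pr(y\in T,y'\in T')\le(\Pr(y\in T)\Pr(y'\in T'))^{1/(1+|\rho|)}$.

The *test channel* $W_y$ is $N(y,DI)$ in the Gaussian case. In the binary case it flips each bit of $y$ independently with probability $D$. In both cases

$$\int\sqrt{W_yW_{y'}}=e^{-\beta\|y-y'\|^2}.\tag{2}$$

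**Lemma 2.1** *Let $N$ take finitely many values, and let $y(N)$ be a reproduction of $S$. Then*

$$\mathbb E\,K(P_{S|N}\|W_{y(N)})+d\ln2-I(S;N)=\lambda\big(\mathbb E\|S-y(N)\|^2-kD\big).$$

**Proof:** We have $-\ln W_y(s)=H(W_y)+\lambda(\|s-y\|^2-kD)$ and $H(W_y)=H(S)-d\ln2$. Take expectations and subtract $H(S|N)$. q.e.d.

In particular, no $N$ with at most $n$ values gives a mean squared error below $kD$. Since $I(S;M^q)\le d(\ln2-h(q))$, we also recover Shannon's bound

$$D_q-D\ge Rh(q)/\lambda\ge\Gamma(q).\tag{3}$$

Put $\alpha=\mathbb E\,K(P_{S|M}\|W_{c(M)})$ and $\ell=d\ln2-H(M)$. The choice $N=M$ gives

$$\alpha+\ell\le\lambda\delta k.\tag{4}$$

In the binary case let $p_i=\Pr(S_i\ne c_i(M)\mid M)$. Since $W_y$ is a product law,

$$\sum_i\mathbb E\,K(p_i\|D)\le\alpha.\tag{5}$$

**Lemma 2.2** *Let $c'$ be a random reproduction that is independent of $S$ given $M$, and let $\Delta=\mathbb E\|c'-c(M)\|^2$. Then*

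$$\mathbb E\|S-c'\|^2\le kD_0+\sigma\Delta+C\sqrt{\delta k\Delta}.$$

**Proof:** In the Gaussian case the left side equals $kD_0+\Delta-2\mathbb E\langle \mathbb E[S|M]-c(M),\,c'-c(M)\rangle$. The error of $\mathbb E[S|M]$ is at least $kD$, so $\mathbb E\|\mathbb E[S|M]-c(M)\|^2\le\delta k$.

In the binary case the left side equals

$$kD_0+\sum_i\mathbb E\big[(1-2p_i)\mathbf 1\{c'_i\ne c_i(M)\}\big].\tag{6}$$

Here $\sum_i\mathbb E(p_i-D)^2\le\lambda\delta k/2$ by (4), (5) and Pinsker's inequality. In both cases the Cauchy–Schwarz inequality gives the claim. q.e.d.

We now fix $0<\gamma\le1/16$ and observe the codeword through a channel slightly better than $W$. In the Gaussian case let $Y$ be $c(M)$ plus independent $N(0,(1-\gamma)^2DI)$ noise. In the binary case let $Y$ be $c(M)$ with each bit flipped independently with probability $(1-\gamma)D$.

**Lemma 2.3** *Every quantizer with redundancy $\delta$ satisfies $H(M|Y)\le C\delta k/\gamma^2$.*

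**Proof:** Let $\tilde M$ be a conditionally independent copy of $M$ given $Y$. Put $u=c(\tilde M)-c(M)$ and $\Delta=\mathbb E\|u\|^2$. By symmetry,

$$\mathbb E\|Y-c(\tilde M)\|^2=\mathbb E\|Y-c(M)\|^2.\tag{7}$$

Let $S^*$ be any vector on the same space such that $(S^*,M)$ has the law of $(S,M)$. Since $\tilde M$ takes at most $n$ values,

$$\mathbb E\|S^*-c(\tilde M)\|^2-\mathbb E\|S^*-c(M)\|^2\ge-\delta k.\tag{8}$$

We choose $S^*$ so that (7) and (8) force $\Delta\le C\delta k/\gamma^2$.

*Gaussian case.* Write $Y=c(M)+(1-\gamma)Z$ with $Z\sim N(0,DI)$. Then (7) says that $2(1-\gamma)\mathbb E\langle Z,u\rangle=\Delta$. By Talagrand's inequality, applied given $M$, we may take $S^*=c(M)+Z+r$ with $\mathbb E\|r\|^2\le2D\alpha\le\delta k$. Now (8) gives

$$-\delta k\le\Delta-2\mathbb E\langle Z+r,u\rangle\le-\gamma\Delta+2\sqrt{\delta k\Delta}\le-\frac\gamma2\Delta+\frac{2\delta k}\gamma .$$

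*Binary case.* Let $Z$ be the set of flipped positions and $T$ the support of $u$. Then (7) says that $\mathbb E|T\cap Z|=\Delta/2$. Form $Z^+$ by adding each other position to $Z$ independently with probability $\epsilon=\gamma D/2$. Then $\mathbb E|T\cap Z^+|=(1+\epsilon)\Delta/2$. The set $Z^+$ is independent of $M$ and contains each position independently with probability at most $D-\epsilon$.

We generate the set $Z^*=\{i:S^*_i\ne c_i(M)\}$ one position at a time, as in [12]. Let $a_i$ be the conditional probability that $i\in Z^*$, given $M$ and the earlier positions of $Z^*$. Couple this event monotonically with the event $i\in Z^+$. By Pinsker's inequality and the chain rule,

$$\mathbb E|Z^+\setminus Z^*|\le\sum_i\mathbb E(D-\epsilon-a_i)_+\le\sum_i\frac{\mathbb E(D-a_i)^2}{4\epsilon}\le\frac{\alpha}{8\epsilon}.$$

Hence (8) gives $-\delta k\le\Delta-2\mathbb E|T\cap Z^*|\le-\epsilon\Delta+\lambda\delta k/(4\epsilon)$.

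This proves $\Delta\le C\delta k/\gamma^2$ in both cases. Finally, take $S$ independent of $(Y,\tilde M)$ given $M$. Then $I(M;Y)\ge I(S;\tilde M)$, so Lemmas 2.1 and 2.2 give

$$H(M|Y)\le d\ln2-I(S;\tilde M)\le\lambda\big(\delta k+\sigma\Delta+C\sqrt{\delta k\Delta}\big)\le C\delta k/\gamma^2 .$$

q.e.d.

The linear dependence on $\delta$ matters. A bound of order $\sqrt\delta$ would halve the constants obtained below.

## 3. A NEW LOWER BOUND FOR QAPS ASSOCIATED WITH THE HYPERCUBE

In this section we show that an index cannot be recovered when adjacent labels carry nearby codewords. Section 4 will apply this to averages of codewords. In the binary case we therefore need a channel that accepts fractional inputs.

For $|z|<\pi/2$, let $Q_z$ be the Bernoulli law with mean $(1+\sin z)/2$.

**Lemma 3.1** *Let $0<\varphi<\pi/2$, let $|z|,|z'|\le\varphi$, and put $y=|z-z'|/(2\varphi)$. Then there is a $w$ such that*

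$$K(Q_w\|Q_z)=K(Q_w\|Q_{z'})\le-y^2\ln\cos\varphi .$$

**Proof:** By symmetry we may assume that $y>0$, $z=a+y\varphi$ and $z'=a-y\varphi$, with $0\le a\le(1-y)\varphi$. Call the two relative entropies $f_+(w)$ and $f_-(w)$, and let $f$ be their average. From $\partial_zK(Q_a\|Q_z)=(\sin z-\sin a)/\cos z$ we get

$$f_\pm(a)=\int_0^{y\varphi}\big[\sin r\pm(1-\cos r)\tan(a\pm r)\big]\,dr.\tag{9}$$

In particular $f_+(a)\ge f_-(a)$.

Write $\sin z=\tanh x$ and $\sin z'=\tanh x'$, so that $x+x'\ge0$. Then

$$f_-(w)-f_+(w)=\int_{x'}^x(\sin w-\tanh t)\,dt .$$

This is increasing in $w$ and vanishes at some $w^*\ge a$. Define $\mu$ by $\sin\mu=\tanh\frac{x+x'}2$. Since $\tanh(m+t)+\tanh(m-t)\le2\tanh m$ for $m\ge0$, we have $w^*\le\mu$. Moreover, $f(w)$ differs from $K(Q_w\|Q_\mu)$ by a constant. Therefore $f(w^*)\le f(a)$, and it remains to bound $f(a)$.

For $0\le s<\pi/2$, the difference $\tan(a+ys)-\tan(a-ys)$ increases with $a\ge0$. Replacing $a$ by $(1-y)\pi/2$ gives

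$$y\big[\tan(a+ys)-\tan(a-ys)\big]\le\int_{\pi/2-s}^{\pi/2+s}\frac{y^2\,dv}{\sin^2yv}\le\int_{\pi/2-s}^{\pi/2+s}\Big(\frac{1-y^2}{v^2}+\frac{y^2}{\sin^2v}\Big)dv\le(1+y^2)\tan s .$$

The second step holds because $\sin^{-2}v-v^{-2}$ increases on $(0,\pi)$. The third uses $2s/(\pi^2/4-s^2)\le\tan s$, which follows from the partial fraction expansion of $\tan s$. Thus (9) gives

$$f(a)\le y^2\int_0^\varphi\Big[\frac{\sin ys}y+\frac{1-\cos ys}{y^2}\cdot\frac{1+y^2}2\tan s\Big]ds .$$

Put $\epsilon=1-y^2$. Integrating $\cos ys-\cos s\le\epsilon s^2/2$ once and then again yields

$$\frac{\sin ys}y\le\sin s+\frac{\epsilon s^3}6,\qquad\frac{1-\cos ys}{y^2}\le1-\cos s+\frac{\epsilon s^4}{24}.$$

The integrand is therefore at most $\tan s-\epsilon\, b(s)$, where

$$b(s)=\Big(\frac{1-\cos s}2-\frac{s^4}{24}\Big)\tan s-\frac{s^3}6\ge\Big(\frac{s^2}4-\frac{s^4}{16}\Big)\Big(s+\frac{s^3}3\Big)-\frac{s^3}6=\frac{s^3(4+s^2-s^4)}{48}.$$

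The last expression is nonnegative for $0\le s\le\pi/2$. Hence $f(a)\le y^2\int_0^\varphi\tan s\,ds$, as required. q.e.d.

We define a channel $\widetilde W$ as follows. In the Gaussian case $\widetilde W_y=N(y,(1-2\gamma)DI)$. In the binary case let $\sin\varphi=1-2(1-\gamma)D$, and for $y\in[0,1]^k$ let $\widetilde W_y=\bigotimes_iQ_{(2y_i-1)\varphi}$. On binary inputs this is the channel of Lemma 2.3.

**Lemma 3.2** *Let $N\in\{0,1\}^d$ have probabilities $p(m)>0$, and let $U$ have law $\widetilde W_{y(N)}$ given $N$. Put*

$$\mathcal E=\sum_{j=1}^d\mathbb E\|y(N)-y(N\oplus e_j)\|^2,\qquad\mathcal J=\sum_{j=1}^d\mathbb E\ln\frac{p(N)}{p(N\oplus e_j)}\ge0 .$$

*Then*

$$\ln\frac d{H(N|U)}\le(1+C\gamma)\frac{\beta\mathcal E+\mathcal J}d+\frac C\gamma .$$

**Proof:** Fix inputs $y,y'$ and let $\Delta=\|y-y'\|^2$. There is a product law $P$ with

$$K(P\|\widetilde W_y)=K(P\|\widetilde W_{y'})\le(1+C\gamma)\beta\Delta .$$

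In the Gaussian case take $P=\widetilde W_{(y+y')/2}$. In the binary case apply Lemma 3.1 to each coordinate, and note that $-\ln\cos\varphi\le(1+C\gamma)\beta$.

Under $P$, the variable $\ln(\widetilde W_y/\widetilde W_{y'})$ has mean zero and variance at most $C\Delta$. By Jensen's inequality,

$$-\ln\int\min\{\widetilde W_y,\widetilde W_{y'}\}\le\mathbb E_P\max\Big\{\ln\frac P{\widetilde W_y},\ln\frac P{\widetilde W_{y'}}\Big\}\le(1+C\gamma)\beta\Delta+C\sqrt\Delta .$$

After enlarging $C$, the right side is at most $\psi(y,y'):=(1+C\gamma)\beta\Delta+C/\gamma$.

Let $N_{-j}$ denote $N$ without its $j$-th bit. The chain rule and the inequality $h(x)\ge\min\{x,1-x\}$ give

$$H(N|U)\ge\sum_jH(N_j|N_{-j},U)\ge\frac12\sum_j\mathbb E\Big[\min\Big\{1,\frac{p(N\oplus e_j)}{p(N)}\Big\}e^{-\psi(y(N),\,y(N\oplus e_j))}\Big].$$

The ratio $r_j=p(N\oplus e_j)/p(N)$ has mean one, and $-\ln\min\{1,r_j\}\le-\ln r_j+r_j$. Jensen's inequality over $N$ and $j$ now proves the lemma. q.e.d.

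**Theorem 3.3** *Let $\delta$ be small. Suppose that the codebook $c_1,\dots,c_n$ has an encoder with uniform index and redundancy at most $\delta$. Then, for $a_{ij}=\|c_i-c_j\|^2$,*

$$\min_{X\in\Pi}\mathrm{Tr}\big(XAX^TB\big)\ge\frac{nd}\beta\Big(\ln\frac1\delta-C\sqrt{\ln\frac1\delta}\Big).$$

**Proof:** Fix a labeling $c(\cdot)$, and put $L=\ln(1/\delta)$ and $\gamma=L^{-1/2}$. Apply Lemma 3.2 with $N=M$ and $y=c$. Then $\mathcal J=0$, and $n\mathcal E$ is the objective value of the labeling. The observation $Y$ of Lemma 2.3 can be generated from $U$, so $H(M|U)\le C\delta kL$. Hence $(1+C\gamma)\beta\mathcal E/d\ge L-C\sqrt L$. q.e.d.

The theorem applies to every binary linear code, because nearest-neighbor encoding with uniformly broken ties then has a uniform index.

The projection bound [1, 6] does not detect this growth. For $k\le d+\binom d2$ it pairs the at most $k$ nonzero eigenvalues of the projected matrix $A$ with the eigenvalues $d-2$ and $d-4$ of $B$. It is therefore at most $8n$ times the variance of the codebook, which is $O(nd)$ however small $\delta$ is.

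## 4. A LOWER BOUND ON THE CHANNEL DISTORTION

Problem (1) describes single errors, whereas the channel makes about $qd$ errors in a block. The index may also be nonuniform, and the decoder may correct errors. We handle these effects together by letting the noise grow in continuous time and applying Lemma 3.2 at each instant.

**Theorem 4.1** *For small $q$, every system in every dimension satisfies*

$$(D_q-D)+(\kappa-1)(D_0-D)\ge\kappa\,\Gamma(q)\Big(1-\frac C{\sqrt{\ln(1/q)}}\Big).$$

**Proof:** Put $L=\ln(1/q)$ and $\gamma=L^{-1/2}$. The left side is $\Theta=(D_q-D_0)+\kappa\delta$. Since $\kappa>1$, it does not increase when $c$ is replaced by the best decoder for $M$. After this replacement $D_q\ge D_0$. In addition, $c(M)=\mathbb E[S|M]$ in the Gaussian case, and $p_i\le\frac12$ in the binary case. We may assume that $\Theta\le\kappa\Gamma(q)$, and hence that $\delta\le CqL$.

*Step 1: passing from distortion to distance.* We find a map $b$ such that

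$$(1-8\gamma)\,\beta\,\mathbb E\|b(M)-g(M^q)\|^2+\ell\le\frac\beta\sigma k\Theta.\tag{10}$$

In the Gaussian case take $b=c$. Then $\mathbb E\|b(M)-g(M^q)\|^2=k(D_q-D_0)$, and (10) follows from (4).

In the binary case put $u_i=(p_i-D)_+/\sigma\le\frac12$ and $x_i=(u_i-\gamma)_+$. Obtain $b_i$ by moving $c_i$ a distance $x_i$ towards $\frac12$. The second derivative of $p\mapsto K(p\|D)$ decreases on $[D,\frac12]$, and $K(\frac12\|D)=\beta$. Hence $K(p_i\|D)\ge4\beta u_i^2$. Since $x_i\le u_i$ and $x_i\le u_i^2/(4\gamma)$, relations (4) and (5) give

$$\beta\sum_i\mathbb Ex_i^2\le\alpha,\qquad\mathbb E\|b(M)-c(M)\|_1\le CkqL^{3/2}.\tag{11}$$

If $g_i=c_i$, then $(b_i-g_i)^2=x_i^2$. Otherwise

$$\tfrac14\le(b_i-g_i)^2=1-2x_i+x_i^2\le(1-2p_i)/\sigma+2\gamma+x_i^2 .$$

In either case

$$(1-8\gamma)(b_i-g_i)^2\le\frac{1-2p_i}\sigma\mathbf 1\{g_i\ne c_i\}+x_i^2 .$$

Summing over $i$ and using (4), (6) and (11), we obtain (10).

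*Step 2: continuous noise.* Let $M_t$ start at $M$, and let each bit flip at rate one. Then $M^q$ can be identified with $M_\tau$, where $\tau=-\frac12\ln(1-2q)\ge q$. Let $P_t$ be the law of $M_t$, which is positive for $t>0$. Put

$$b_t(m)=\mathbb E[b(M)\mid M_t=m],\qquad f(t)=\mathbb E\|b(M)-b_t(M_t)\|^2 .$$

Both $P_t$ and $P_tb_t$ solve the equation $\partial_tv(m)=\sum_j(v(m\oplus e_j)-v(m))$. Differentiating $f(t)=\mathbb E\|b(M)\|^2-\sum_mP_t(m)\|b_t(m)\|^2$ and $H(M_t)$ gives

$$f'(t)=\mathcal E_t,\qquad\frac d{dt}H(M_t)=\mathcal J_t,\tag{12}$$

where $\mathcal E_t$ and $\mathcal J_t$ are the quantities of Lemma 3.2 for $N=M_t$ and $y=b_t$. For $t\le\tau$, relation (10) gives

$$f(t)\le f(\tau)\le\mathbb E\|b(M)-g(M^q)\|^2\le CkqL .$$

*Step 3: the noisy index can still be recovered.* Fix $0<t\le\tau$, and let $U$ have law $\widetilde W_{b_t(M_t)}$ given $(M,M_t)$. Couple it with the observation $Y$ of Lemma 2.3. Then

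$$H(M_t|U)\le H(M|Y)+H(M_t|M)+I(M_t;Y|U).$$

The first term on the right is at most $CkqL^2$, and the second is at most $dh(q)$. We choose the coupling to make the third term small.

In the Gaussian case let $U=b_t(M_t)+Z_1$ and $Y=c(M)+Z_1+Z_2$, where the independent noises have covariances $(1-2\gamma)DI$ and $\gamma^2DI$. Since Gaussian laws maximize entropy for a given second moment,

$$I(M_t;Y|U)\le H(Y-U)-H(Z_2)\le\frac{f(t)}{2\gamma^2D}\le CkqL^2 .$$

In the binary case generate $Y_i$ and $U_i$ from a common uniform variable. The mean number of disagreements is at most $2\mathbb E\|c(M)-b_t(M_t)\|_1$. To bound this, let $\bar c=\mathbb E[c(M)|M_t]$ and omit the arguments. As $c$ is binary,

$$\mathbb E\|c-\bar c\|_1=2\mathbb E\|c-\bar c\|^2\le2\mathbb E\|c-b_t\|^2\le4\mathbb E\|c-b\|_1+4f(t).$$

Also $\mathbb E\|\bar c-b_t\|_1\le\mathbb E\|c-b\|_1$. By (11),

$$I(M_t;Y|U)\le H(Y\oplus U)\le k\,h(CqL^{3/2}).$$

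Thus $H(M_t|U)\le CkqL^3$ in both cases.

*Step 4: integration.* Lemma 3.2 now gives $\beta\mathcal E_t+\mathcal J_t\ge d(L-C\sqrt L)$ for $0<t\le\tau$. We integrate (12) and use $H(M_\tau)-H(M)\le\ell$ to get

$$\beta\,\mathbb E\|b(M)-g(M^q)\|^2+\ell\ge qd\,(L-C\sqrt L).$$

Together with (10), this gives $\Theta\ge(\sigma R/\beta)\,q(L-C\sqrt L)$. Since $\sigma/\beta=\kappa/\lambda$, the theorem follows. q.e.d.

## 5. CODEBOOKS THAT ATTAIN THE BOUNDS

In this section we construct labeled codebooks in which nearby labels carry strongly correlated codewords. We first give a condition under which such correlations cost no distortion. As with the likelihood encoder [18], the quantizer is obtained by making the output of the test channel resemble the source.

Let $\nu$ be $N(0,\Sigma_k-DI)$ in the Gaussian case and the uniform law in the binary case. An input with law $\nu$ gives $W$ the output law $P_S$.

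**Lemma 5.1** *Let $c$ be a random labeled codebook in which each $c(m)$ has law $\nu$. Suppose that every pair $m\ne m'$, at Hamming distance $xd$, satisfies at least one of the following conditions.*

**C1** $\ \mathbb E\,e^{-\beta\|c(m)-c(m')\|^2}\le e^{-dh(x)}$.

**C2** $\ \Pr(c(m)\in T,\,c(m')\in T)\le\nu(T)^{2/(1+\rho)}$ *for all measurable $T$, where $\rho=(1-2x)^2/4$.*

*Then, with probability $1-o(1)$, the codebook has an encoder with uniform index and redundancy $o(1)$.*

**Proof:** Let $M$ be uniform and independent of $c$, and let $Y\sim W_{c(M)}$. Put $\imath(y,s)=\ln(W_y(s)/P_S(s))$. The variable $\imath(c(M),Y)$ has mean $d\ln2$ and variance $O(k)$. With $\zeta=k^{2/3}$, define

$$T_s=\{y:|\imath(y,s)-d\ln2|\le\zeta\},\qquad\mathcal L=\{m:c(m)\in T_Y\}.$$

Then $\Pr(M\in\mathcal L)\to1$. Since $\int e^{\imath(y,s)}d\nu(y)=1$, we also have $\nu(T_s)\le2^{-d}e^\zeta$.

We claim that

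$$\Pr(m,m'\in\mathcal L\mid M=m)\le e^{3\zeta-dh(x)}.$$

On this event $W_{c(m')}(Y)\ge e^{-2\zeta}W_{c(m)}(Y)$. Under C1 the claim therefore follows from (2) and Markov's inequality, applied to the square root of the likelihood ratio. Under C2, we replace $Y$ by an independent sample from $P_S$ at the cost of a factor $2^de^\zeta$. This gives the bound

$$2^de^\zeta(2^{-d}e^\zeta)^{2/(1+\rho)}\le e^{3\zeta}2^{-d(1-2\rho)}.$$

It suffices because $h(x)\le\ln2-2\rho\le(1-2\rho)\ln2$.

As $\binom d{xd}\le e^{dh(x)}$, the claim gives $\mathbb E[\,|\mathcal L|\mathbf 1\{M\in\mathcal L\}]=e^{o(k)}$. By Jensen's inequality,

$$H(M|Y,c)\le\ln2+d\Pr(M\notin\mathcal L)+\ln\big(1+\mathbb E[\,|\mathcal L|\mathbf 1\{M\in\mathcal L\}]\big)=o(k).$$

Consequently

$$\mathbb E\,K(P_{Y|c}\|P_S)=\mathbb E\,\imath(c(M),Y)-I(M;Y|c)=H(M|Y,c)=o(k).$$

With probability $1-o(1)$ over $c$, the inequality of Talagrand or Marton then couples $Y$ with $S$ so that $\mathbb E\|S-Y\|^2=o(k)$. Since $\mathbb E\|Y-c(M)\|^2=kD$, the resulting pair $(S,M)$ is the required encoder. q.e.d.

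The two ensembles below are variants of the spin-glass codes of Sourlas [19] and of sparse generator codes [21]. Their correlations are tuned so that C1 is nearly an equality at all small distances.

**Theorem 5.2** *There are a constant $C$ and labeled codebooks, one for each dimension, with the following properties. Put $\Psi(x)=x\big(\ln(1/x)+C\sqrt{\ln(e/x)}\big)$ and $\Psi(0)=0$.*

*(a) Some encoder with uniform index has redundancy $o(1)$. Hence so does the nearest-neighbor encoder.*

*(b) Let $M$ be any encoder with redundancy $o(1)$. Let $V$ be independent of $(S,M)$ and uniform on the words of weight $xd$. Then, uniformly in $x$,*

$$\mathbb E\|c(M)-c(M\oplus V)\|^2\le\frac d\beta\Psi(x)+o(k).$$

*In particular, with $g=c$, we have $\limsup_kD_q\le D+(\sigma R/\beta)\Psi(q)$ for every $q$.*

**Proof:** The last statement follows from (b), Lemma 2.2 and the law of large numbers.

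For an integer $r\ge2$ put $\xi_r(x)=(1-x)(1-2x)^r$. In each case we verify C1 for $x\le x_0$, where $x_0>0$ does not depend on $r$. We then choose $r$ so large that

$$|\xi_r(x)|\le(1-2x)^2/4\qquad(x_0\le x\le1).\tag{13}$$

This is possible because $|1-2x|$ is bounded away from 1 on $[x_0,\frac34]$, while $1-x\le\frac14$ on $[\frac34,1]$.

*Gaussian case.* Let $s_1,\dots,s_k$ be the eigenvalues of $\Sigma_k-DI$. Let $\bar s$ be their average, and put $a=R/(2\beta\bar s)$. Define

$$\xi(x)=\xi_r(x)\,e^{-ah(x)}.$$

The variable $\eta=1-2x$ is the normalized inner product of the two labels, written as sign vectors. We have $1-x=(1+\eta)/2$ and $\ln2-h(x)=\sum_{j\ge1}\eta^{2j}/(2j(2j-1))$. Hence $\xi$ is a power series in $\eta$ with nonnegative coefficients. By the Schur product theorem it is a covariance function on the hypercube.

In an eigenbasis of $\Sigma_k$, let the coordinates $c_i(\cdot)$ be independent centered Gaussian processes with covariances $s_i\xi$. Condition C2 holds for $x\ge x_0$ by (13) and hypercontractivity.

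For $x\le\frac12$ we have $1-\xi(x)\ge t$, where $t=1-(1-x)e^{-ah(x)}=ah(x)+x+O(h(x)^2)$. Therefore

$$-\ln\mathbb E\,e^{-\beta\|c(m)-c(m')\|^2}\ge\frac12\sum_i\ln(1+4\beta s_it)\ge dh(x)+2\beta\bar skx-Ckh(x)^2 .$$

Since $h(x)^2/x\to0$ as $x\to0$, condition C1 holds for small $x$, independently of $r$.

For (b), let $A_w(m)$ be the average of $\|c(m)-c(m\oplus v)\|^2$ over the words $v$ of weight $w=xd$. Its mean is

$$\bar A_w=2\bar sk(1-\xi(x))\le2\bar sk\big(ah(x)+(2r+1)x\big)\le\frac d\beta\Psi(x).$$

The variable $A_w(m)$ is a sum of $k$ independent terms. Each term is an average of squares of Gaussian variables of bounded variance, so it has a bounded exponential moment by Jensen's inequality. Hence, for some constant $u_0>0$,

$$\mathbb E\,e^{u(A_w(m)-\bar A_w)}\le e^{Cu^2k}\qquad(0<u\le u_0).$$

By Markov's inequality and a union bound, with probability $1-o(1)$ we have

$$\frac1n\sum_me^{u(A_w(m)-\bar A_w)}\le k^3e^{Cu^2k}$$

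for all $w$ and all $u\in\{u_0,u_0/2,\dots,u_0/k\}$. Fix a codebook that satisfies these inequalities and the conclusion of Lemma 5.1. For any encoder, the variational formula for relative entropy gives

$$\mathbb EA_w(M)\le\bar A_w+(\ell+3\ln k)/u+Cuk .$$

If the redundancy is $o(1)$, then $\ell=o(k)$ by (4). Letting $u\to0$ slowly proves (b).

*Binary case.* Let $c(m)=z\oplus G_0m\oplus G_1m$, where $z$, $G_0$ and $G_1$ are independent and are chosen as follows.

- The vector $z$ is uniform.
- The rows of $G_0$ are independent. Each is the sum modulo 2 of either $r$ or $r+1$ independent uniform unit vectors, the two counts being equally likely.
- Let $a_j$, $j\ge1$, be proportional to $je^{-\beta j}$ and have sum one. Choose disjoint blocks of rows of sizes $k_j=\lfloor a_jk\rfloor$. Each column of $G_1$ has a single 1 in each nonempty block, at independent uniform positions, and is zero elsewhere.

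Let $v=m\oplus m'$ have weight $w=xd$. The bits of $G_0v$ are independent, and each equals 1 with probability $p=(1-\xi_r(x))/2$. Conditioning on $G_1$, we obtain C2 for $x\ge x_0$ from (13) and hypercontractivity.

For small $x$, let $J(x)$ be the largest $j$ with $a_j\ge Rx$. The sequence $a_j$ is unimodal, so $a_jk\ge w\ge1$ and $k_j\ge a_jk/2$ for all $j\le J(x)$. Its geometric decay gives

$$\beta J(x)=\ln\frac1x+\ln\ln\frac1x+O(1),\qquad\sum_{j\le J(x)}\frac w{k_j}\le C,\qquad\sum_{j>J(x)}k_j\le Cxd.\tag{14}$$

In particular, for every realization of $G_1$,

$$|G_1v|\le w(J(x)+C).\tag{15}$$

Add the $w$ columns selected by $v$ one at a time. Each raises the weight in block $j$ by one, except that with probability at most $w/k_j$ it lowers the weight by one. Using only the blocks $j\le J(x)$, we get for small $x$

$$\mathbb E\,e^{-\beta|G_1v|}\le\prod_{j\le J(x)}e^{-\beta w+e^{2\beta}w^2/k_j}\le e^{-w(\beta J(x)-C)}\le e^{-w(\ln(1/x)+1)}\le e^{-dh(x)}.$$

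Adding $G_0v$ cannot increase this expectation. Indeed, if $|y|\le k/(1+e^\beta)$, then

$$\mathbb E\,e^{-\beta|y\oplus G_0v|}=e^{-\beta|y|}\big(1+p(e^\beta-1)\big)^{|y|}\big(1-p(1-e^{-\beta})\big)^{k-|y|}\le e^{-\beta|y|}.$$

By (15) this applies to $y=G_1v$ for small $x$. So C1 holds for $x\le x_0$, independently of $r$, and Lemma 5.1 gives (a).

Finally, $c(m)\oplus c(m\oplus V)=G_0V\oplus G_1V$ for every $m$, and $\mathbb E|G_0V|\le(r+1)xk$ for every realization of $G_0$. Thus (14) and (15) give (b) for $x\le x_0$. For $x>x_0$ the trivial bound $k$ suffices, after enlarging $C$. q.e.d.

We can now state the main theorem. Let

$$F(\delta,q)=\lim_{\epsilon\downarrow0}\ \inf\{D_q-D:\ D_0\le D+\delta+\epsilon\},$$

where the infimum is over all dimensions and all systems of rate $R$. Thus $F(0,q)$ is the least distortion that the channel adds to asymptotically optimal quantizers.

**Theorem 5.3** *For the Gaussian and binary sources of Section 1, as $q\to0$ and uniformly in $\theta\ge0$,*

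$$F\big(\theta\,\Gamma(q),q\big)=\Big(\kappa-(\kappa-1)\min\{\theta,1\}+O\big((\ln\tfrac1q)^{-1/2}\big)\Big)\Gamma(q).$$

*For $\theta=0$ the upper bound is attained by one sequence of labeled codebooks, independent of $q$, with nearest-neighbor encoding and $g=c$.*

**Proof:** The lower bound follows from Theorem 4.1 when $\theta\le1$, and from (3) when $\theta\ge1$. For $\theta=0$ the upper bound is Theorem 5.2.

Let $\theta>0$, $L=\ln(1/q)$ and $\theta'=(1-L^{-1/2})\min\{\theta,1\}$. Choose a rational $R'$ slightly below $R(1-\theta'h(q)/\ln2)$. The distortion-rate function has slope $-\ln2/\lambda$ at $R$, so its value $D'$ at $R'$ satisfies

$$D'-D=\theta'\Gamma(q)(1+O(1/L))\le\theta\,\Gamma(q).$$

Use the codebooks of Theorem 5.2 at rate $R'$. Send $\lfloor(1-\theta')d\rfloor$ of the index bits uncoded. Send the rest over the remaining channel uses with a linear code. Its rate is below capacity, so it can be chosen to have vanishing error probability under syndrome decoding [5].

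The residual error pattern in the index is independent of $(S,M)$. Its relative weight tends in probability to $x=(1-\theta')qR/R'$. If the index positions are first permuted at random, the pattern is uniform given its weight. Theorem 5.2 and Lemma 2.2 then show that some fixed permutation gives $D_0=D'+o(1)$ and

$$D_q\le D'+\frac\sigma\beta(1+O(qL))R'\Psi(x)+o(1)\le D+\big(\theta'+\kappa(1-\theta')\big)\Gamma(q)+O(q\sqrt L)+o(1).$$

This is the required bound. q.e.d.

The same codebooks, after smoothing, show that Theorem 3.3 is sharp.

**Theorem 5.4** *For small $\delta$ and all sufficiently large $k$, there is a codebook that has an encoder with uniform index and redundancy at most $\delta$, and whose squared distance matrix $A$ satisfies*

$$\min_{X\in\Pi}\mathrm{Tr}\big(XAX^TB\big)\le\frac{nd}\beta\Big(\ln\frac1\delta+C\sqrt{\ln\frac1\delta}\Big).$$

**Proof:** Put $q=\delta/\ln^2(1/\delta)$. Start from the codebook and the uniform encoder of Theorem 5.2.

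In the binary case set the blocks $j>J(q)$ of $G_1$ to zero. By (14) each codeword changes in at most $Cqk$ places, so the redundancy is at most $\delta$ for large $k$. The average distance along an edge is at most $J(q)+(r+1)/R$, which is the required bound.

In the Gaussian case let $\tilde c(m)=\mathbb E[c(M^q)\mid M=m]$ and $\eta=1-2q$. Let $w_j$ be the squared norm of the degree $j$ part of the Walsh expansion of $c$. Then

$$\Delta:=\mathbb E\|c(M)-c(M^q)\|^2=2\sum_j(1-\eta^j)w_j\le\frac d\beta\Psi(q)+o(k).$$

We have $\mathbb E\|c(M)-\tilde c(M)\|^2\le\Delta$. By Lemma 2.2, $\tilde c$ has redundancy at most $Cq\ln(1/q)+o(1)\le\delta$. Since $1-\eta^j\ge2qj\eta^{2j}$,

$$\sum_{i=1}^d\mathbb E\|\tilde c(M)-\tilde c(M\oplus e_i)\|^2=4\sum_jj\eta^{2j}w_j\le\frac\Delta q .$$

The left side is $1/n$ times the objective value of $\tilde c$, and the theorem follows. q.e.d.

## 6. CONCLUSIONS

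We have determined the first-order limit of index assignment at low noise, for the uniform binary source and for Gaussian sources whose bounded spectrum lies above the distortion level. A quantizer can be asymptotically optimal on a clean channel and still degrade at the same order, $q\ln(1/q)$, as the best system designed for the noise. The price is exactly the factor $\kappa$. Protecting a part of the index by a channel code is, to first order, the best way to move between the two extremes. For equiprobable quantizers, the same argument gives a sharp lower bound for the hypercube QAP in terms of the redundancy alone.

Several questions remain. Our codebooks are random, and we do not give an efficient encoder for them. We do not determine $F(0,q)$ at a fixed $q$. It would also be interesting to find the factor $\kappa$ for general memoryless sources, where the test channel is no longer symmetric.

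## REFERENCES

1. G. Ben-David and D. Malah, "Bounds on the performance of vector-quantizers under channel errors", *IEEE Trans. Inform. Theory*, **51**, 2227–2235 (2005).
2. T.R. Crimmins, H.M. Horwitz, C.J. Palermo and R.V. Palermo, "Minimization of mean-square error for data transmitted via group codes", *IEEE Trans. Inform. Theory*, **15**, 72–78 (1969).
3. A.G. Dimakis, M.J. Wainwright and K. Ramchandran, "Lower bounds on the rate-distortion function of LDGM codes", in *Proc. IEEE Information Theory Workshop*, 2007.
4. N. Farvardin, "A study of vector quantization for noisy channels", *IEEE Trans. Inform. Theory*, **36**, 799–809 (1990).
5. R.G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
6. S.W. Hadley, F. Rendl and H. Wolkowicz, "A new lower bound via projection for the quadratic assignment problem", *Math. Oper. Res.*, **17**, 727–739 (1992).
7. B. Hochwald and K. Zeger, "Tradeoff between source and channel coding", *IEEE Trans. Inform. Theory*, **43**, 1412–1424 (1997).
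8. K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem", arXiv:1602.02294 (2016).
9. P. Knagenhjelm and E. Agrell, "The Hadamard transform – a tool for index assignment", *IEEE Trans. Inform. Theory*, **42**, 1139–1151 (1996).
10. Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding", arXiv:1902.07979 (2019).
11. S. Kudekar and R. Urbanke, "Lower bounds on the rate-distortion function of individual LDGM codes", arXiv:0804.1697 (2008).
12. K. Marton, "A simple proof of the blowing-up lemma", *IEEE Trans. Inform. Theory*, **32**, 445–446 (1986).
13. A. Mazumdar, V. Chandar and G.W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes", arXiv:1305.3224 (2013).
14. H. Mittelmann, J. Peng and X. Wu, "Graph modeling for quadratic assignment problems associated with the hypercube", *AIP Conference Proceedings* (2009).
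15. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 10 and 11.
16. Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion", *IEEE Trans. Inform. Theory*, **52**, 3778–3788 (2006).
17. H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation", arXiv:1911.12263 (2019).
18. E.C. Song, P. Cuff and H.V. Poor, "The likelihood encoder for lossy compression", *IEEE Trans. Inform. Theory*, **62**, 1836–1849 (2016).
19. N. Sourlas, "Spin-glass models as error-correcting codes", *Nature*, **339**, 693–695 (1989).
20. M. Talagrand, "Transportation cost for Gaussian and other product measures", *Geom. Funct. Anal.*, **6**, 587–600 (1996).
21. M.J. Wainwright, E. Maneva and E. Martinian, "Lossy source compression using low-density generator matrix codes: analysis and algorithms", *IEEE Trans. Inform. Theory*, **56**, 1351–1368 (2010).
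22. X. Wu, H.D. Mittelmann, X. Wang and J. Wang, "On computation of performance bounds of optimal index assignment", *IEEE Trans. Commun.*, **59** (2011).
23. K. Zeger and A. Gersho, "Pseudo-Gray coding", *IEEE Trans. Commun.*, **38**, 2147–2158 (1990).
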